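# ON THE ATTAINABILITY OF NONUNIFORM TWO-POINT LOWER BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Novak derived lower bounds for inference on heavy tails from a two-point Hellinger inequality, and read off from them normalizations that depend on the unknown distribution. We determine how far such bounds can be improved for affine functionals on convex dominated classes. If a convex normalization $w$ satisfies the two-point inequality, then at every sample size one estimator has root mean squared error at most $\sqrt e\,w(P)$ for all $P$. No smaller absolute constant is possible. If only $w^q$ is convex, the worst-case factor has exact order $(L/\log L)^{1-1/q}$ for $1<q\le2$ and $\sqrt L$ for $q>2$, as $L=\log(\sup w/\inf w)\to\infty$. The extremal examples are problems of estimating a tail constant. The tail index is not affine and is treated separately, under relative error truncated at 1. We show that Novak's normalization, written in terms of the size $B$ of the second-order remainder, must be multiplied by an explicit power of $\log B$, and that this correction suffices up to a constant.

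**Key words.** lower bounds, heavy-tailed distribution, Hellinger distance, normalizing sequence

## 1. Introduction

Inference on a heavy right tail of a positive random variable $X$ is often carried out in terms of $Y=1/X$ and its distribution function (d.f.) $F(y)=\mathbf P(Y<y)$. A standard nonparametric model is the class $\mathcal F(b)$, $b>0$, of d.f.'s on $(0;\infty)$ such that

$$F(y)=c_Fy^{\alpha_F}\bigl(1+O(y^{b\alpha_F})\bigr)\qquad(y\to0).\tag{1}$$

Here $\alpha_F>0$ is the *tail index* and $c_F>0$ is the *tail constant*. Put $r=b/(1+2b)$.

Hall and Welsh [13] found that the best rate of tail index estimation is $n^{-r}$, and Drees [10] studied asymptotic minimax constants under zero-one loss. Novak [17] showed that for every estimator $\widehat\alpha_n$ there is a d.f. $F\in\mathcal F(b)$, depending on $n$, with

$$\mathbf E_F^{1/2}\Bigl(\frac{\widehat\alpha_n}{\alpha_F}-1\Bigr)^2\ge\frac12\Bigl(\frac{8r}{ne}\Bigr)^r\alpha_F^{-r/b}c_F^{-r}(1+o(1)).\tag{2}$$

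The right-hand side depends on $F$, and Novak regards it as the natural normalization of the error. In [18] he proposes to compare estimators by their maximal risk after a normalization of this kind.

The argument behind (2) is general. Let $a_P$ be a real functional on a class $\mathcal P$ of distributions, to be estimated from $n$ independent observations with law $P$. Call a function $w\colon\mathcal P\to(0;\infty)$ *attainable* if some estimator satisfies

$$\mathbf E_P^{1/2}(\widehat a-a_P)^2\le w(P)\qquad(\forall P\in\mathcal P).\tag{3}$$

Let $d_{\rm H}^2(P;Q)=1-\int\sqrt{f_Pf_Q}$, where $f_P,f_Q$ are densities. Integrate the inequality $|a_P-a_Q|\le|\widehat a-a_P|+|\widehat a-a_Q|$ against the geometric mean of the two sample densities and apply the Cauchy–Schwarz inequality, as in [17, Lemma 1]. This shows that every attainable $w$ obeys

$$|a_P-a_Q|\bigl(1-d_{\rm H}^2(P;Q)\bigr)^n\le w(P)+w(Q)\qquad(\forall P,Q\in\mathcal P).\tag{4}$$

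The method cannot exclude a function that satisfies (4). Its room for improvement is therefore the factor by which such a function may have to be multiplied in order to become attainable.

For *constant* $w$, affine functionals and convex classes, two-point bounds are known to have the right order. Donoho and Liu [9] proved this asymptotically, under a Hölder condition on the Hellinger modulus of continuity. Donoho [8] developed the corresponding theory for Gaussian observations. Juditsky and Nemirovski [15] obtained a nonasymptotic result for confidence intervals; see also [19].

The closest result for the mean squared error (MSE) is due to Polyanskiy and Wu [20]. Under compactness assumptions, they determine the minimax MSE within the factor $(1+\sqrt e)^2\approx7.02$ in terms of a $\chi^2$-modulus. For nonconvex classes even the two-point rate may be unattainable [7].

Nonconstant $w$ arise in adaptive estimation. In the Gaussian white noise model, adaptation to nested convex classes can cost a logarithmic factor (Lepskii [16], Brown and Low [4], Cai and Low [5]). For the tail index, an unknown $b$ costs the factor $(\log\log n)^r$ when the error is measured in probability [6], [3].

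This paper finds the worst-case gap between (3) and (4) for affine functionals on convex dominated classes. The gap is exactly $\sqrt e$ for convex $w$, however widely $w$ varies. It becomes unbounded as soon as only a power $w^q$, $q>1$, is assumed convex, and we find its order for every $q$. We then return to the tail index and correct the normalization in (2). The results are stated in section 2 and proved in section 3.

## 2. Attainable bounds

In Theorems 1 and 2 the sample size $n\ge1$ is arbitrary, the class $\mathcal P$ is convex and dominated by a $\sigma$-finite measure, and $P\mapsto a_P$ is affine. No compactness or continuity is assumed. We write $w_*=\inf_{\mathcal P}w$.

For example, the d.f.'s in $\mathcal F(b)$ that have a density and a given tail index form such a class. The tail constant and the tail probabilities are affine on it.

**THEOREM 1.** *Let $w\colon\mathcal P\to(0;\infty)$ be convex.*

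(i) *The function $w$ is attainable if*

$$|a_P-a_Q|\le w(P)+w(Q)\quad\text{whenever}\quad d_{\rm H}^2(P;Q)\le\frac1{2n}.\tag{5}$$

(ii) *If $w$ satisfies* (4), *then $\sqrt e\,w$ is attainable.*

(iii) *Even for constant $w$, the threshold $1/(2n)$ in* (i) *cannot be replaced by $c/n$ with $c<1/2$, and $\sqrt e$ in* (ii) *cannot be replaced by a smaller absolute constant.*

In (i) and (ii) the estimator is the sample mean of a bounded function.

Taking $w$ constant, we obtain for every $n$

$$N_n^2\le\inf_{\widehat a}\sup_{P\in\mathcal P}\mathbf E_P(\widehat a-a_P)^2\le e\,N_n^2,\qquad N_n=\frac12\sup_{P,Q\in\mathcal P}|a_P-a_Q|\bigl(1-d_{\rm H}^2(P;Q)\bigr)^n.\tag{6}$$

The left inequality is Novak's lemma with the best pair of distributions. In this setting no other method can improve it by more than the factor $e$.

We now weaken the convexity assumption on $w$. For $L\ge3$ denote

$$\Lambda_q(L)=\begin{cases}(L/\log L)^{1-1/q},&1<q\le2,\\ \sqrt L,&q>2.\end{cases}$$

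**THEOREM 2.** *Let $q>1$.*

(i) *If $w$ satisfies* (4), *$w_*>0$, and $w^q$ is convex, then the function*

$$P\mapsto C\,w(P)\,\Lambda_q\Bigl(3+\log\frac{w(P)}{w_*}\Bigr)\tag{7}$$

*is attainable, where $C$ is an absolute constant. For $q>2$ the convexity of $w^q$ can be replaced by that of the sets $\{w\le t\}$.*

(ii) *There is a constant $c_q>0$ with the following property. For every large enough $L$ there exist $n$, $\mathcal P$, $a_P$, and a function $w$ satisfying* (4), *such that $w^q$ is affine, $\sup w=e^Lw_*$, and $c_q\Lambda_q(L)\,w$ is not attainable.*

The case $q=2$ is that of a convex bound on the MSE itself. The worst-case factor for the MSE is then of order $L/\log L$.

The upper bound $\sqrt L$ is the analogue of the Gaussian results cited above. The smaller factor for $q\le2$ comes from Poisson-type tails of the estimators constructed for Theorem 1.

In all the examples for Theorems 1(iii) and 2(ii), the class consists of the mixtures of two d.f.'s, and the functional is $\lim_{y\downarrow0}y^{-\alpha}F(y)$ with a known $\alpha$. This is the tail constant whenever it is positive. For $q>2$ the two d.f.'s are $y$ and $y^{(q-2)/(2q-2)}$ on $(0;1]$, which correspond to two Pareto laws.

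The tail index is not affine, so Theorems 1 and 2 do not apply to it. For $F\in\mathcal F(b)$ put

$$B_F=\max\Bigl\{2;\ \sup_{y>0}\Bigl|\frac{F(y)}{c_Fy^{\alpha_F}}-1\Bigr|\,(c_Fy^{\alpha_F})^{-b}\Bigr\}.\tag{8}$$

This quantity is finite and does not change when $Y$ is rescaled or raised to a positive power.

The pair of d.f.'s used in [17] for given $\alpha_F,c_F$ has $B_{F_i}\le\max\{2;B\}$, where $B=(eb\,\alpha_Fc_F^b)^{-1}$; see (17) below. With this $B$, the factor $\alpha_F^{-r/b}c_F^{-r}$ in (2) equals $(ebB)^{r/b}$. Thus the invariant form of Novak's normalization is $n^{-r}B_F^{r/b}$. Denote

$$\psi_n(B)=n^{-r}B^{r/b}(\log B)^r,\qquad\mathcal R(\widehat\alpha_n;F)=\mathbf E_F^{1/2}\min\Bigl\{1;\Bigl(\frac{\widehat\alpha_n}{\alpha_F}-1\Bigr)^2\Bigr\}.$$

**THEOREM 3.** *There are positive constants $c_b,C_b$, depending only on $b$, such that the following holds.*

(i) *For every $n$ there is an estimator, whose construction uses only $b$, such that*

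$$\mathcal R(\widehat\alpha_n;F)\le C_b\,\psi_n(B_F)\qquad(\forall F\in\mathcal F(b)).$$

(ii) *Let $F_0(y)=\min\{cy^\alpha;1\}$, $K>0$, $B\ge B_0(K,b)$, and $n\ge n_0(B,b)$. There is a d.f. $F_1\in\mathcal F(b)$ with $B_{F_1}\le B$ such that, for every estimator,*

$$\mathcal R(\widehat\alpha_n;F_0)\le Kn^{-r}\quad\Longrightarrow\quad\mathcal R(\widehat\alpha_n;F_1)\ge c_b\,\psi_n(B).$$

Hence no fixed multiple of $n^{-r}B_F^{r/b}$ bounds the risk on all of $\mathcal F(b)$ for large $n$, and the missing factor has order $(\log B_F)^r$. The bound in (i) involves neither $\alpha_F$ nor $c_F$. The growth of (2) as $\alpha_F\to0$ reflects the larger remainder of the chosen alternatives, rather than the heaviness of their tails.

If $\alpha_F$ is known to lie in $[\alpha_0;2\alpha_0]$, projecting the estimator onto this interval makes the truncation of the loss unnecessary. The constants in Theorems 2 and 3 are not claimed to be sharp.

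## 3. Proofs

The main step is the following bound on the bias and the second moment of a single function $g$. In Lemmas 1 and 2, the class and the functional are as in Theorem 1.

**LEMMA 1.** *Let $v\colon\mathcal P\to(0;\infty)$ be convex, $v_*=\inf v$, and $\varepsilon>0$. Suppose that $|a_P-a_Q|\le v(P)+v(Q)$ whenever $d_{\rm H}^2(P;Q)\le\varepsilon$. Then there exist $a^\circ\in\mathbf R$, $\sigma\in[0;v_*/\varepsilon]$, and a measurable function $g$ with $|g|\le2\sigma$ that have the following property. Put $s(P)=v(P)-\sigma\varepsilon\ge0$. For each $P\in\mathcal P$ there is an $x\in[-1;1]$ such that*

$$a_P-a^\circ-\mathbf E_Pg=x\,s(P),\qquad\mathbf E_Pg^2\le2\sigma s(P)(1-x^2).\tag{9}$$

The use of the minimax theorem below follows the approach of [15]. The substitution $z=(u-1)/(u+1)$ is the one used for $\rho$-estimators in [1].

*Proof of Lemma* 1. *Step* 1. On $\mathcal P^2$ consider

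$$\Phi=\tfrac12\bigl(a_Q-a_P-v(P)-v(Q)\bigr),\qquad D=d_{\rm H}^2(P;Q)-\varepsilon.$$

The function $\Phi$ is concave, $D$ is convex, and $D\le0$ implies $\Phi\le0$. Let $\sigma$ be the infimum of $\Phi/D$ over the pairs with $D<0$. Then $\sigma\ge0$, and the pairs with $P=Q$ show that $\sigma\le v_*/\varepsilon$.

Clearly $\Phi\le\sigma D$ when $D\le0$. Now take a pair with $D>0$, and another pair with values $\Phi'$ and $D'<0$. Their mixture with weights proportional to $|D'|$ and $D$ has a nonpositive value of $D$. Hence $|D'|\Phi+D\Phi'\le0$, that is, $\Phi/D\le\Phi'/D'$. Thus $\Phi\le\sigma D$ for all pairs, which means that

$$a_Q-a_P\le s(P)+s(Q)+2\sigma d_{\rm H}^2(P;Q)\qquad(\forall P,Q\in\mathcal P).\tag{10}$$

If $\sigma=0$, take $g=0$ and $a^\circ=\inf_P(a_P+v(P))$. Otherwise we divide $a_P$ and $v$ by $\sigma$, and so assume that $\sigma=1$.

*Step* 2. Let $\mu$ be a probability measure dominating $\mathcal P$. The set $Z=\{z\in L^2(\mu)\colon|z|\le1\}$ is convex and weakly compact. For $z\in Z$ put $u=(1+z)/(1-z)\in[0;\infty]$ and

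$$\Psi(z;P,Q)=\mathbf E_P(u-1)+\mathbf E_Q(u^{-1}-1)+a_Q-a_P-s(P)-s(Q).$$

Both $u$ and $u^{-1}$ are nonnegative convex functions of $z$. By Fatou's lemma $\Psi$ is lower semicontinuous in $z$ in the norm topology. Being convex, it is also weakly lower semicontinuous.

Let $0<\eta<1$. On the weakly compact convex set $Z_\eta=\{z\colon\eta\le u\le1/\eta\}$, the function $\Psi$ is finite and concave in $(P,Q)$. Given $P,Q$, let $u$ be $\sqrt{f_Q/f_P}$ truncated to $[\eta;1/\eta]$, with $0/0=1$. Then

$$f_Pu+f_Qu^{-1}\le2\sqrt{f_Pf_Q}+\eta(f_P+f_Q),$$

and (10) gives $\min_{Z_\eta}\Psi(\cdot\,;P,Q)\le2\eta$.

By Fan's theorem [11], minimum and supremum can be interchanged for a real convex-concave function that is lower semicontinuous in its first argument, when that argument ranges over a compact convex set. Therefore $\min_{Z_\eta}\sup_{P,Q}\Psi\le2\eta$. The function $\sup_{P,Q}\Psi$ is weakly lower semicontinuous, so it attains its minimum on $Z$. This minimum is nonpositive because $\eta$ is arbitrary.

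Fix a minimizer $z$. Then

$$\sup_P\bigl\{\mathbf E_P(u-1)-a_P-s(P)\bigr\}+\sup_Q\bigl\{\mathbf E_Q(u^{-1}-1)+a_Q-s(Q)\bigr\}\le0.$$

Both suprema are finite. Denote the first by $-a^\circ$. For every $P$, writing $s=s(P)$, we get

$$\mathbf E_P\frac{2z}{1-z}\le s+(a_P-a^\circ),\qquad\mathbf E_P\frac{-2z}{1+z}\le s-(a_P-a^\circ).$$

In particular, $|z|<1$ almost surely under $P$.

*Step* 3. Put $g=2z$ and $\beta=a_P-a^\circ-\mathbf E_Pg$. Subtract $\mathbf E_Pg$ from the first inequality and add it to the second:

$$\mathbf E_P\frac{2z^2}{1-z}\le s+\beta,\qquad\mathbf E_P\frac{2z^2}{1+z}\le s-\beta.\tag{11}$$

The left-hand sides are nonnegative, so $\beta=xs$ with $|x|\le1$. By the Cauchy–Schwarz inequality,

$$\frac{(1-x)^2}{1-z}+\frac{(1+x)^2}{1+z}\ge2.$$

Adding the inequalities (11) with the weights $(1-x)^2$ and $(1+x)^2$, we obtain

$$4\mathbf E_Pz^2\le s\bigl[(1-x)^2(1+x)+(1+x)^2(1-x)\bigr]=2s(1-x^2).$$

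This proves (9). $\square$

We write $\bar g$ for the sample mean of $g$.

**LEMMA 2.** *Under the conditions of Lemma* 1, *let $v_*>0$ and $\widehat a=a^\circ+\bar g$. For $P\in\mathcal P$ and $y\ge v(P)$,*

$$\mathbf P_P\bigl(|\widehat a-a_P|>17y\bigr)\le2\Bigl(\frac{v(P)}{2y}\Bigr)^{4n\varepsilon y/v_*}.\tag{12}$$

*Proof.* Let $\xi_i$ be independent and centered, with $|\xi_i|\le M$ and $\sum\mathbf E\xi_i^2\le V$. Bennett's inequality [2] yields

$$\mathbf P\Bigl(\Bigl|\sum\xi_i\Bigr|\ge t\Bigr)\le2\Bigl(\frac{eV}{Mt}\Bigr)^{t/M}.$$

Put $\tau=v_*/(n\varepsilon)\ge\sigma/n$. By (9), the summands of $\bar g-\mathbf E_Pg$ satisfy these conditions with $M=4\tau$ and $V=2\tau v(P)$. The bias is at most $v(P)\le y$ in absolute value. It remains to take $t=16y$. $\square$

The next lemma is a form of Lepskii's method [16], [12]. Given random intervals $I_1,I_2,\dots$, closed in the parameter space, let $\widehat j$ be the smallest $j$ with $\bigcap_{l\ge j}I_l\ne\varnothing$. Let $\widetilde a$ be the point of that intersection nearest to 1. If there is no such $j$, put $\widetilde a=1$.

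**LEMMA 3.** *Fix a distribution, with true parameter value $a$, and an integer $i\ge1$. Let $R_j>0$ be numbers with $R_{j+1}\le3R_j$. Suppose that for all $j\ge i$ we have $\mathbf P(a\notin I_j)\le4\cdot16^{i-j}$, and that every point of $I_j$ has loss at most $R_j^2$ whenever $a\in I_j$. Then the expected loss of $\widetilde a$ is at most $100R_i^2$.*

*Proof.* Let $J$ be the smallest $j\ge i$ such that $a\in I_l$ for all $l\ge j$. It is almost surely finite by the Borel–Cantelli lemma. Since $\widehat j\le J$, both $\widetilde a$ and $a$ lie in $I_J$. For $j\ge i$, the event $J=j+1$ implies $a\notin I_j$. Hence

$$\mathbf ER_J^2\le R_i^2\Bigl(1+36\sum_{l\ge0}(9/16)^l\Bigr)\le100R_i^2.\qquad\square$$

The lower bounds use a constrained risk argument in the spirit of [4]. Let $\mathrm{KL}$ denote the Kullback–Leibler divergence. For any event $A$ determined by the sample, the data processing inequality gives

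$$n\,\mathrm{KL}(P_1\|P_0)\ge\mathbf P_1(A)\log\frac1{\mathbf P_0(A)}-\log2.$$

Consequently, for $L\ge0$,

$$\mathbf P_1(A)\ge\tfrac34,\quad\mathbf P_0(A)\le\tfrac14e^{-2L}\quad\Longrightarrow\quad n\,\mathrm{KL}(P_1\|P_0)>L.\tag{13}$$

*Proof of Theorem* 1. (i) Apply Lemma 1 with $v=w$ and $\varepsilon=1/(2n)$. By (9), the MSE of $a^\circ+\bar g$ is at most

$$x^2s^2+(1-x^2)\,4\sigma\varepsilon s.$$

Both $s^2$ and $4\sigma\varepsilon s$ are at most $(s+\sigma\varepsilon)^2=w^2(P)$.

(ii) By (4), Lemma 1 applies with $\varepsilon=1/(2n+1)$ and $v=(1+1/(2n))^nw$. Put $\delta=1/(4n)$ and

$$\widehat a=a^\circ+\frac{\bar g}{1+\delta}.$$

With $m=\mathbf E_Pg/(1+\delta)$, relations (9) give

$$\mathbf E_P(\widehat a-a_P)^2\le(xs+\delta m)^2-\frac{m^2}n+\frac{2\sigma s(1-x^2)}{n(1+\delta)^2}.$$

The maximum over $m$ of the first two terms together is $x^2s^2/(1-n\delta^2)$. Since $(1+\delta)^2\ge1+1/(2n)$, the last term is at most $4\sigma\varepsilon s(1-x^2)$. Therefore

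$$\mathbf E_P(\widehat a-a_P)^2\le\frac{v^2(P)}{1-n\delta^2}=\frac{(1+1/(2n))^{2n}}{1-1/(16n)}\,w^2(P).$$

The coefficient is less than $e$, because

$$2n\log\Bigl(1+\frac1{2n}\Bigr)\le1-\frac1{4n}+\frac1{12n^2}\le1-\frac1{6n},\qquad-\log\Bigl(1-\frac1{16n}\Bigr)\le\frac1{15n}.$$

(iii) For $0\le p\le1$, let $F_p$ have density $2p$ on $(0;1/2]$ and $2(1-p)$ on $(1/2;1]$. Let $a=\lim_{y\downarrow0}F_p(y)/y=2p$. The number of observations in $(0;1/2]$ is a binomial sufficient statistic. By the theorem of Hodges and Lehmann [14] on the binomial parameter, the minimax root MSE for $a$ is $1/(1+\sqrt n)$.

Write $\rho=1-d_{\rm H}^2(F_p;F_{p'})$. The total variation distance between the two laws is $|p-p'|$, so $|p-p'|\le\sqrt{1-\rho^2}$. Maximizing $\rho^n\sqrt{1-\rho^2}$, we see that (4) holds for

$$w\equiv(n+1)^{-1/2}(1+1/n)^{-n/2}\sim(en)^{-1/2}.$$

This proves the claim about $\sqrt e$. Further, $d_{\rm H}^2\le c/n$ implies $|p-p'|\le\sqrt{2c/n}$. Thus $w\equiv\sqrt{2c/n}$ satisfies (5) with the threshold $c/n$, and it is not attainable for $c<1/2$ and large $n$. $\square$

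*Proof of Theorem* 2(i). We may assume that $w_*=1$. By (4),

$$|a_P-a_Q|\le\sqrt e\,\bigl(w(P)+w(Q)\bigr)\quad\text{whenever}\quad d_{\rm H}^2(P;Q)\le\frac1{2n+1}.\tag{14}$$

We shall construct estimators $\widehat a_j$ and numbers $y_j$, $j\ge1$, such that $y_{j+1}\le3y_j$ and

$$\mathbf P_P\bigl(|\widehat a_j-a_P|>17y_j\bigr)\le2\cdot16^{i-j}\qquad\bigl(w(P)\le2^i,\ j\ge i\ge1\bigr).\tag{15}$$

*Case* $1<q\le2$. Define $m_j\ge1$ by $(2m_j)^{m_j}=2^j$. Then $m_j\le j$, $m_{j+1}\le2m_j$, and $m_j\sim j/\log_2j$. Put

$$\theta_j=2^jm_j^{-1/q}\ge1,\qquad v_j=\sqrt e\,\max\{\theta_j;\ w^q\theta_j^{1-q}\},\qquad y_j=3\sqrt e\,m_j\theta_j.$$

The function $v_j$ is convex, $v_j\ge\sqrt e\,w$, and $\inf v_j=\sqrt e\,\theta_j$. By (14), Lemma 2 applies with $v=v_j$ and $\varepsilon=1/(2n+1)$. Let $\widehat a_j$ be the resulting estimator.

Since $n\varepsilon\ge1/3$, the exponent in (12) at $y=y_j$ is at least $4m_j$. If $w(P)\le2^i$ and $j\ge i$, then

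$$\frac{v_j(P)}{y_j}\le\max\Bigl\{\frac1{m_j};\ \Bigl(\frac{w(P)}{2^j}\Bigr)^q\Bigr\}\le\max\Bigl\{\frac1{m_j};\ 2^{i-j}\Bigr\}\le1.$$

The probability in (15) is therefore at most $2\max\{(2m_j)^{-4m_j};16^{i-j}\}=2\cdot16^{i-j}$. Also $y_j=3\sqrt e\,2^jm_j^{1-1/q}$, so $y_{j+1}\le2\sqrt2\,y_j$.

*Case* $q>2$. We use only the convexity of $\mathcal P_j=\{w\le2^j\}$. Write the densities of $P,Q\in\mathcal P_j$ as $f(1\mp z)$, where $f$ is their average. For $0<\lambda\le1$, the laws with densities $f(1\mp\lambda z)$ belong to $\mathcal P_j$, and their values of $a$ differ by $\lambda|a_P-a_Q|$. Their squared Hellinger distance is

$$\int f\bigl(1-\sqrt{1-\lambda^2z^2}\bigr)\le\lambda^2d_{\rm H}^2(P;Q),$$

by the convexity of $t\mapsto1-\sqrt{1-t}$.

Take $\lambda=j^{-1/2}$. Then (14) shows that Lemma 2 applies on $\mathcal P_j$ with $v\equiv2^j\sqrt{ej}$ and $\varepsilon=j/(2n+1)$. For $y_j=3\cdot2^j\sqrt{ej}$, the right-hand side of (12) is at most $2\cdot6^{-4j}$. This gives (15), and again $y_{j+1}\le2\sqrt2\,y_j$.

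In either case apply Lemma 3 with $I_j=[\widehat a_j-17y_j;\widehat a_j+17y_j]$, $R_j=34y_j$, and $i=1+\lfloor\log_2w(P)\rfloor$. The estimator $\widetilde a$ does not depend on $P$, and its root MSE is at most $340y_i$. Since $2^i\le2w(P)$, this is bounded by (7). $\square$

*Proof of Theorem* 2(ii). We first note a consequence of (13). Suppose that $P_0,P_1\in\mathcal P$ satisfy

$$w(P_1)=e^Lw(P_0),\qquad n\,\mathrm{KL}(P_1\|P_0)\le L,\qquad\Delta:=|a_{P_1}-a_{P_0}|>0.$$

If $Cw$ is attainable, then

$$C>\frac{\Delta}{4w(P_1)}.\tag{16}$$

Indeed, otherwise Chebyshev's inequality shows that the event $A=\{|\widehat a-a_{P_1}|<\Delta/2\}$ satisfies both conditions in (13), which is a contradiction.

*Case* $1<q\le2$. Define $m$ by $(1+m)\log(1+m)=L$, so that $m\sim L/\log L$. Take any $n>1+m$. For $0\le t\le m$, let $F_t$ have density $1+t$ on $(0;1/n]$, with the remaining mass spread uniformly over $(1/n;1]$. These laws form a convex class. The functional is the tail constant $1+t$. Put

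$$w(F_t)=2(t+t_0)^{1/q},\qquad t_0=\frac m{e^{qL}-1}\le m.$$

Then $w^q$ is affine and $w(F_m)=e^Lw(F_0)$.

To check (4), let $t>t'$ and $d=\sqrt{1+t}-\sqrt{1+t'}$. We have $nd_{\rm H}^2(F_t;F_{t'})\ge d^2/2$ and $t-t'\le2d\sqrt{1+t}$. Hence the left-hand side of (4) is at most

$$\min\bigl\{t;\ 2\sqrt{(1+t)/e}\bigr\}\le2\min\{t;\sqrt t\}\le2t^{1/q}.$$

Finally, $n\,\mathrm{KL}(F_m\|F_0)\le(1+m)\log(1+m)=L$. By (16), $Cw$ can be attainable only if $C>m^{1-1/q}/16$.

*Case* $q>2$. Let $\alpha=(q-2)/(2q-2)\in(0;1/2)$ and

$$F_t(y)=(1-t)y+ty^\alpha\qquad(0<y\le1,\ 0\le t\le1).$$

The functional is $t=\lim_{y\downarrow0}y^{-\alpha}F_t(y)$. The density is $f_t=1+t\xi$, where $\xi(y)=\alpha y^{\alpha-1}-1$.

Let $t>t'$ and $y_t=(\alpha t/2)^{1/(1-\alpha)}$. On $(0;y_t]$ we have $t\xi\ge1$, and hence $f_{t'}\le f_t\le2t\xi$. Since $1/(1-\alpha)=2-2/q$,

$$d_{\rm H}^2(F_t;F_{t'})\ge\frac{(t-t')^2}8\int_0^{y_t}\frac{\xi^2}{f_t}\,dy\ge\frac{(t-t')^2y_t}{16t^2}=\kappa\,(t-t')^2t^{-2/q},$$

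where $\kappa=(\alpha/2)^{2-2/q}/16$. The left-hand side of (4) is thus at most $t^{1/q}/\sqrt{n\kappa}$. So (4) holds for

$$w(F_t)=\frac{(t+t_0)^{1/q}}{\sqrt{n\kappa}},\qquad t_0=\frac1{e^{qL}-1}\le1.$$

Again $w^q$ is affine and $w(F_1)=e^Lw(F_0)$.

The divergence $\mathrm{KL}(F_1\|F_0)=\log\alpha+1/\alpha-1$ is a positive constant depending only on $q$. Take $n=\lfloor L/\mathrm{KL}(F_1\|F_0)\rfloor$. By (16), $Cw$ can be attainable only if $C>\sqrt{n\kappa}/8$, which is of order $\sqrt L$. $\square$

*Proof of Theorem* 3. (i) Let $Y_{(1)}\le\dots\le Y_{(n)}$ be the order statistics. For $j\ge1$ put $\eta_j=2^jn^{-r}$ and $k_j=\lceil30j\eta_j^{-2}\rceil$. If $\eta_j\le1/10$ and $2k_j\le n$, let

$$I_j=\Bigl\{\alpha>0\colon\ \Bigl|\alpha\log\frac{Y_{(2k_j)}}{Y_{(k_j)}}-\log2\Bigr|\le3\eta_j\Bigr\}.$$

Otherwise let $I_j=(0;\infty)$. Let $\widehat\alpha_n$ be the estimator of Lemma 3.

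Fix $F$ and write $B=B_F$. Let $i$ be the smallest $j\ge1$ such that

$$2^{j(1+2b)}\ge4B(93j)^b.$$

The ratio of the two sides increases with $j$, so the inequality holds for all $j\ge i$. Moreover, $i=O(\log B)$, and the minimality of $i$ gives $\eta_i=O(\psi_n(B))$. The implied constants depend only on $b$.

It remains to check the conditions of Lemma 3 with $R_j=16\eta_j$. They are trivial if $\eta_j>1/10$, because the loss is at most 1.

Let $j\ge i$, $\eta=\eta_j\le1/10$, and $k=k_j$. Since $3k\le93j\eta^{-2}$, we have $B(3k/n)^b\le\eta/4$. In particular, $3k\le n$. By (8), the variable $U=c_FY^{\alpha_F}$ satisfies

$$|\mathbf P(U<u)/u-1|\le\eta/4\qquad(0<u\le3k/n).$$

Let $l\in\{k;2k\}$. The number of observations with $U<(1+\eta)l/n$ is binomial with mean at least $(1+\eta/2)l$. The number with $U<(1-\eta)l/n$ has mean at most $(1-\eta/2)l$. By Chernoff's bounds, $|nU_{(l)}/l-1|\le\eta$ for both values of $l$, except on an event of probability at most

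$$4e^{-k\eta^2/10}\le4e^{-3j}\le4\cdot16^{-j}.$$

Outside this event $\alpha_F\in I_j$, because $\log((1+\eta)/(1-\eta))\le3\eta$. If $\alpha$ and $\alpha_F$ both lie in $I_j$, then

$$|\alpha/\alpha_F-1|\le\frac{6\eta}{\log2-3\eta}\le16\eta.$$

Lemma 3 now gives $\mathcal R(\widehat\alpha_n;F)\le160\eta_i$.

(ii) The transformation $Y\mapsto cY^\alpha$ reduces the claim to the case $F_0(y)=\min\{y;1\}$. We use the alternative from [17] with different parameters. For $\gamma,h\in(0;1)$ let

$$F_1(y)=h(y/h)^{1+\gamma}\quad(y\le h),\qquad F_1(y)=F_0(y)\quad(y>h).$$

The expression under the supremum in (8) vanishes for $y\le h$ and is at most 1 for $y>1$. For $h<y\le1$ it is at most $\gamma y^{-b}\log(y/h)$. Hence

$$B_{F_1}\le\max\Bigl\{2;\ \frac{\gamma}{eb\,h^b}\Bigr\}.\tag{17}$$

In addition,

$$\mathrm{KL}(F_1\|F_0)=h\Bigl(\log(1+\gamma)-\frac\gamma{1+\gamma}\Bigr)\le h\gamma^2.$$

For $B\ge2$ put

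$$L=\frac rb\log B,\qquad c_1=\Bigl(\frac rb(eb)^{1/b}\Bigr)^r,\qquad\gamma=c_1\psi_n(B),\qquad h=\Bigl(\frac\gamma{ebB}\Bigr)^{1/b}.$$

For $n\ge n_0(B,b)$ we have $\gamma,h<1$. Then $B_{F_1}\le B$ and $nh\gamma^2=L$.

Let $A=\{\widehat\alpha_n\ge1+\gamma/2\}$. If $\mathcal R(\widehat\alpha_n;F_0)\le Kn^{-r}$, then for $B\ge B_0(K,b)$

$$\mathbf P_0(A)\le\frac{4K^2n^{-2r}}{\gamma^2}=\frac{4K^2}{c_1^2(\log B)^{2r}}\,e^{-2L}\le\frac14e^{-2L}.$$

By (13), $\mathbf P_1(A)<3/4$. Outside $A$, the relative error under $F_1$ exceeds $\gamma/(2+2\gamma)\ge\gamma/4$. Therefore $\mathcal R(\widehat\alpha_n;F_1)\ge\gamma/8=c_1\psi_n(B)/8$. $\square$
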